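\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\Q}{\mathcal Q}
\newcommand{\U}{\mathcal U_{ad}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\PP}{(\mathbb P)}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}

\title{State-Constrained Cancer Chemotherapy: Optimality Conditions without Qualification and a Dose Threshold for Their Sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chemotherapy schedule has to keep the tumour burden below a prescribed level with a limited drug concentration. Lassounon, Belmiloudi and Haddou modelled this as a bilinear control problem for a reaction--diffusion equation, with a bound on the $L^2$ norm of the state at each time. They obtained necessary optimality conditions under Robinson's constraint qualification. We remove the qualification. Every local solution satisfies the optimality system in normal form, with a locally finite multiplier, after a possibly empty initial period in which only the maximal dose is feasible. For an $H^1$ initial density and dose bounds $a<b$ with $\inf b>0$, we characterise the data for which a finite multiplier exists on the whole horizon. We then show that the system is sufficient for global optimality, and determines a unique control, if $(\max(\rho_1,\rho_2)-1)\,\alpha_0\|b\|_\infty T\le p-1$. Here $\rho_1,\rho_2$ are the interior and boundary exponents, $\alpha_0$ is the drug efficacy, $T$ is the horizon and $p$ is the exponent of the control cost. No other datum enters this threshold, and it is sharp when $\rho_1\ge\rho_2$.
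\end{abstract}

\noindent\textbf{Keywords:} Bilinear optimal control; State constraints; Cancer chemotherapy; Constraint qualification; Global optimality; Exact penalisation.

\section{Introduction and Problem Statement}
\subsection{Motivation}

A drug schedule that is good on average may still let a tumour become dangerously large during treatment. A state constraint prevents this, but it raises two questions about the optimality system from which schedules are computed. Does the optimal schedule satisfy the system? Is a schedule that satisfies the system optimal?

The first question is usually settled by an extra hypothesis. For semilinear parabolic equations, Casas \cite{C} obtains conditions in normal form from a stability assumption. For bilinear equations with constraints that are integral in space, Aronna, Bonnans and Kr\"oner \cite[Lemma 3.5]{ABK} use a linearised Slater condition. For ordinary differential equations one assumes an inward pointing condition, see e.g.\ \cite{RV}.

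For the second question, second-order conditions give local optimality; see \cite{CMR,CCM} for recent results with state constraints. Ahmad Ali, Deckelnick and Hinze \cite{ADH} prove global optimality in state-constrained elliptic problems when the adjoint state is below an explicit bound, which has to be checked after solving the system. Without state constraints, uniqueness is known on short horizons for a tumour model \cite{EK}, and on all horizons for stable bilinear systems with a sparsity term and a large control weight \cite{ED}. A state constraint obstructs such a priori results, because the adjoint state contains a multiplier of unknown size.

We study both questions for the model of Lassounon, Belmiloudi and Haddou \cite{LBH}:
\begin{equation}\label{state}
\begin{cases}
\partial_tu-\dv(D\nabla u)=K_2u-K_1u^{\rho_1}-\alpha_0\varphi u&\text{in }\Q=(0,T)\times\Omega,\\
-D\nabla u\cdot\mathbf n=K_3u^{\rho_2}&\text{on }\Sigma=(0,T)\times\Gamma,\\
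u(0)=u_0&\text{in }\Omega .
\end{cases}
\end{equation}
Here $u\ge0$ is the tumour density, $\varphi$ is the drug concentration, and the boundary flux represents the invasion of neighbouring organs. The control problem is
\[
\PP\qquad
\begin{gathered}
\text{minimise }J(\varphi)=\frac12\int_\Q u^2+\frac\lambda p\int_\Q\varphi^p\\
\text{subject to }a(x)\le\varphi(t,x)\le b(x)\ \text{ and }\ \|u(t)\|_{L^2(\Omega)}^2\le\zeta(t)\text{ on }[0,T].
\end{gathered}
\]
The main result of that paper, \cite[Theorem 3.3]{LBH}, provides a finite measure as Lagrange multiplier at any solution where Robinson's qualification holds.

Let $u_b$ be the state for the maximal dose $\varphi=b$. We call $\delta(t)=\zeta(t)-\|u_b(t)\|^2_{L^2(\Omega)}$ the \emph{margin}. The problem is feasible exactly when $\delta\ge0$, and Robinson's qualification turns out to mean $\min\delta>0$. For feasible problems satisfying (H1)--(H2) below, we prove the following.
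\begin{itemize}
\item \textbf{Necessary conditions without qualification.} Every local solution equals $b$ up to the last zero of $\delta$, if there is one. From then on it satisfies the optimality system in normal form with a locally finite measure. A finite multiplier on $[0,T]$ exists if $\delta(t)\ge ct$ for some $c>0$. It also exists if $\inf u_0>0$ and $b$ is bounded, with a bound on its mass that is independent of $\zeta$. When $u_0\in H^1(\Omega)$, $a<b$ and $\inf b>0$, it exists in no other case (Theorem \ref{nec}).
\item \textbf{Sufficiency and uniqueness.} If $(\max(\rho_1,\rho_2)-1)\alpha_0\|b\|_\infty T\le p-1$, exactly one feasible control satisfies the system, and it is the global solution. For bounded $b$ and any given $T$, the same holds if $\inf u_0>0$ and $\lambda$ is small, or if $u_0$ is small with $\sup u_0/\inf u_0$ bounded (Theorem \ref{suf}). None of these conditions involves $\zeta$ or the multiplier.
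\item \textbf{Exact penalisation and sharpness.} If $\inf u_0>0$ and $b$ is bounded, one penalty weight is exact for all feasible $\zeta$ (Proposition \ref{exact}). If $\rho_1\ge\rho_2$, as in the control problem of \cite{LBH}, the dose threshold cannot be raised (Theorem \ref{sharp}).
\end{itemize}

Section \ref{s2} collects properties of the state equation, which are proved in Appendix \ref{app}. Section \ref{s3} contains the two main theorems. Section \ref{s4} treats penalisation and sharpness, and Section \ref{s5} concludes.

\subsection{Definitions and General Assumptions}

Infima and suprema of measurable functions are essential ones. We assume throughout:

\medskip\noindent\textbf{(H1)} \emph{$\Omega\subset\mathbb R^m$, $m\ge1$, is a bounded connected open set with smooth boundary $\Gamma$. The coefficients $D,K_1,K_2,K_3$ are bounded and measurable, $\inf D>0$ and $K_i\ge0$. Moreover $\rho_1,\rho_2>1$, $\alpha_0>0$, and $u_0\in L^\infty(\Omega)$ is nonnegative and not zero.}

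\medskip\noindent\textbf{(H2)} \emph{$\max(1,m/2)<p<\infty$, $\lambda>0$, $\zeta\in C([0,T])$, and $a,b\in L^p(\Omega)$ satisfy $0\le a\le b$, $b\ne0$.}

\medskip
This covers the setting of \cite[Section 3]{LBH}, where $m\le3$, $p\ge2$ and $\rho_1\ge\rho_2=2$, except for the trivial cases $u_0=0$ and $b=0$.

We write $\U=\{\varphi\in L^p(\Q):a\le\varphi\le b\}$, $\Q_t=(0,t)\times\Omega$, $\Sigma_t=(0,t)\times\Gamma$, and
\[
r_i=\rho_i-1,\qquad r=\max(r_1,r_2),\qquad \bar b=\sup b,\qquad E=e^{T\|K_2\|_\infty}.
\]
The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. With $V=H^1(\Omega)$, solutions are weak solutions in
\[
\W=L^2(0,T;V)\cap H^1(0,T;V')\cap C([0,T];L^2(\Omega)).
\]
The letter $C$ stands for various positive constants.

\begin{definition}
Fix $M\ge E(1+\|u_0\|_\infty)$ and put $C_0=\rho_1\|K_1\|_\infty M^{r_1}+\rho_2\|K_3\|_\infty M^{r_2}$. A pair $(k,g)$ of measurable functions on $\Q$ and $\Sigma$ is \emph{admissible} if $-\|K_2\|_\infty\le k\le C_0+\alpha_0b$ and $0\le g\le C_0$.
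\end{definition}

\section{Well-Posedness and Stability}\label{s2}

The results of this section follow from standard parabolic theory. For an admissible pair, consider
\begin{equation}\label{lin}
\partial_tz-\dv(D\nabla z)+kz=f\ \text{ in }\Q,\qquad D\nabla z\cdot\mathbf n+gz=0\ \text{ on }\Sigma .
\end{equation}
Let $S(t,s)$ be the map $z(s)\mapsto z(t)$ for $f=0$. Then $s\mapsto S(t,s)^*\chi$ solves the backward problem with value $\chi$ at time $t$, and
\begin{equation}\label{dual}
(z(t),\chi)=\int_0^t\langle f(s),S(t,s)^*\chi\rangle\dd s\qquad\text{if }z(0)=0 .
\end{equation}

\begin{proposition}[Linear problem]\label{plin}
Problem \eqref{lin} is well posed, with $\|z\|_\W\le C(\|z(0)\|+\|f\|_{L^2(0,T;V')})$. The same estimate holds on subintervals, and $C$ is independent of the admissible pair. Moreover:
\begin{enumerate}
\item[(i)] $S(t,s)$ preserves nonnegativity and $\kappa\le S(t,s)1\le E$, where $\kappa>0$ is independent of $s\le t$ and of the pair. The same holds for $S(t,s)^*$.
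\item[(ii)] For $\chi\in L^2(\Omega)$, $\|S(t,s)^*\chi-\chi\|\to0$ as $t-s\to0$, uniformly in $s$ and in the pair.
\item[(iii)] For every $s>0$, $S(\cdot,0)u_0$ has a positive infimum on $[s,T]\times\Omega$.
\item[(iv)] Suppose that admissible pairs $(k_n,g_n)$ and functions $f_n$ with $|f_n|\le Cb$ converge in measure. Then the solutions with zero initial value converge in $\W$ to the solution of the limit problem.
\end{enumerate}
\end{proposition}

\begin{proposition}[State equation]\label{pstate}
For $\varphi\in\U$, problem \eqref{state} has a unique bounded nonnegative solution $u=\F(\varphi)\in\W$. It satisfies $\kappa\inf u_0\le u\le E\sup u_0$, and it has a positive infimum on $[s,T]\times\Omega$ for every $s>0$. Let $u_j=\F(\varphi_j)$, $j=1,2$.
\begin{enumerate}
\item[(i)] The difference $u_1-u_2$ solves \eqref{lin} with $f=\alpha_0(\varphi_2-\varphi_1)u_2$ and the admissible pair
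\begin{equation}\label{pair}
k=K_1\frac{u_1^{\rho_1}-u_2^{\rho_1}}{u_1-u_2}-K_2+\alpha_0\varphi_1,\qquad
g=K_3\frac{u_1^{\rho_2}-u_2^{\rho_2}}{u_1-u_2},
\end{equation}
where the quotients are derivatives if $u_1=u_2$. In particular $\varphi_1\le\varphi_2$ implies $u_1\ge u_2$, and
\begin{equation}\label{diff}
\|u_1(t)\|^2-\|u_2(t)\|^2=\alpha_0\int_{\Q_t}(\varphi_2-\varphi_1)\,u_2\;S(t,s)^*[u_1(t)+u_2(t)]\dd x\dd s .
\end{equation}
\item[(ii)] If $\bar b<\infty$ and $\varphi_1=\varphi_2$ on $\Q_{t_0}$, then $|\log(u_1/u_2)|\le\alpha_0\bar b\,(t-t_0)$ at all times $t>t_0$.
\item[(iii)] If $\varphi_n\in\U$ tends to $\varphi$ weakly in $L^p(\Q)$, then $\F(\varphi_n)\to\F(\varphi)$ in $L^2(\Q)$. If $\varphi_n\to\varphi$ strongly, the states converge in $\W$, also when the $n$th one starts from $u_0+1/n$.
\end{enumerate}
\end{proposition}

\section{Optimal Control Problem}\label{s3}
\subsection{Problem Setting}

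Put $\G(\varphi)(t)=\|\F(\varphi)(t)\|^2-\zeta(t)$, so that $\delta=-\G(b)$. A control $\varphi\in\U$ is \emph{feasible} if $\G(\varphi)\le0$ on $[0,T]$. A \emph{local solution} is a feasible control that minimises $J$ among the feasible controls in an $L^p(\Q)$-ball around it. We set
\[
\tau=\max\big(\{0\}\cup\{t\in[0,T]:\delta(t)=0\}\big).
\]
Two conditions on the data will be used:
\begin{enumerate}
\item[\textbf{(A)}] there is $c>0$ such that $\delta(t)\ge ct$ on $[0,T]$;
\item[\textbf{(B)}] $\inf u_0>0$ and $\bar b<\infty$.
\end{enumerate}
Under (B) we define a constant that does not depend on $\zeta$:
\begin{equation}\label{Lambda}
\Lambda=\frac{\lambda\,\bar b^{\,p-1}}{\alpha_0\kappa^3(\inf u_0)^2}.
\end{equation}

\subsection{Existence of an Optimal Solution}

For $\varphi\in\U$ with state $u$, identity \eqref{diff} gives
\begin{equation}\label{gap}
\G(\varphi)(t)+\delta(t)=\alpha_0\int_{\Q_t}(b-\varphi)\,u_b\;S(t,s)^*[u(t)+u_b(t)]\le C\int_{\Q_t}(b-\varphi)u_b .
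\end{equation}

\begin{proposition}\label{pex}
A feasible control exists if and only if $\delta\ge0$. In that case $\PP$ has a global solution, and every feasible control equals $b$ on $\Q_\tau$.
\end{proposition}
\begin{proof}
For $t>0$, the weight multiplying $b-\varphi$ in \eqref{gap} is positive. Hence $\G(\varphi)\ge-\delta$, with equality at time $t$ exactly when $\varphi=b$ on $\Q_t$. This gives the first and last claims. By Proposition \ref{pstate}(iii), the feasible set is weakly compact in $L^p(\Q)$ and $J$ is weakly lower semicontinuous on it.
\end{proof}

From now on we assume $\delta\ge0$.

\subsection{Differentiability of the Constraint}

For $\varphi\in\U$ with state $u$, let $S_\varphi$ correspond to the admissible pair
\[
k_\varphi=\rho_1K_1u^{r_1}-K_2+\alpha_0\varphi,\qquad g_\varphi=\rho_2K_3u^{r_2}.
\]
Set $q_\varphi(t;s)=S_\varphi(t,s)^*u(t)$ for $s\le t$. By Proposition \ref{plin}, this function is nonnegative, bounded, and continuous in $(t,s)$ with values in $L^2(\Omega)$. For $|\phi|\le Cb$ define
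\begin{equation}\label{der}
[\G'(\varphi)\phi](t)=-2\alpha_0\int_{\Q_t}\phi\,u\,q_\varphi(t;s)\dd x\dd s .
\end{equation}

\begin{proposition}\label{pder}
The following limits hold in $C([0,T])$.
\begin{enumerate}
\item[(i)] If $\varphi,\varphi+\phi\in\U$, then $(\G(\varphi+\theta\phi)-\G(\varphi))/\theta\to\G'(\varphi)\phi$ as $\theta\downarrow0$.
\item[(ii)] If $\varphi_n\to\varphi$ and $\phi_n\to\phi$ in $L^p(\Q)$, with $\varphi_n\in\U$ and $|\phi_n|\le Cb$, then $\G'(\varphi_n)\phi_n\to\G'(\varphi)\phi$. This remains true if the $n$th state starts from $u_0+1/n$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{dual}, $[\G'(\varphi)\phi](t)=2(u(t),w(t))$, where $w$ solves \eqref{lin} for $(k_\varphi,g_\varphi)$ with $f=-\alpha_0\phi u$ and $w(0)=0$. The quotient $(\F(\varphi+\theta\phi)-u)/\theta$ solves the same problem with the pair \eqref{pair}, taken for $\varphi_1=\varphi+\theta\phi$ and $\varphi_2=\varphi$. In both (i) and (ii) the states converge in $\W$, so the pairs and right-hand sides converge in measure. Proposition \ref{plin}(iv) applies.
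\end{proof}

\subsection{First-order Optimality Conditions}

For a nonnegative Borel measure $\mu$, the \emph{adjoint state} of $(\varphi,\mu)$ is
\begin{equation}\label{adj}
\tilde u(s)=\int_{(s,T]}q_\varphi(t;s)\,\big(\mathrm dt+2\dd\mu(t)\big).
\end{equation}
If $\mu$ is finite, then $\tilde u\in L^\infty(\Q)\cap L^2(0,T;V)$ by Proposition \ref{plin} and Minkowski's inequality. By \eqref{dual}, it is then the transposition solution of the adjoint system of \cite{LBH},
\[
-\partial_t\tilde u-\dv(D\nabla\tilde u)+k_\varphi\tilde u=u+2u\dd\mu,\qquad D\nabla\tilde u\cdot\mathbf n+g_\varphi\tilde u=0,\qquad\tilde u(T)=0.
\]
An atom at $T$ produces the value $\tilde u(T^-)=2\mu(\{T\})u(T)$. Fubini's theorem gives
\begin{equation}\label{fub}
\int\G'(\varphi)\phi\;\big(\tfrac12\mathrm dt+\mathrm d\mu\big)=-\alpha_0\int_\Q u\tilde u\phi .
\end{equation}
For $\phi\ge0$ this also holds for $\sigma$-finite $\mu$, by Tonelli's theorem.

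\begin{definition}
Let $\varphi_*$ be feasible, with state $u_*$. Let $\mu\ge0$ be concentrated on $\{t:\G(\varphi_*)(t)=0\}$, let $\tilde u_*$ be the adjoint state, and consider the relation
\begin{equation}\label{proj}
\varphi_*=\min\Big\{b,\ \max\Big\{a,\ \big(\alpha_0u_*\tilde u_*/\lambda\big)^{1/(p-1)}\Big\}\Big\}.
\end{equation}
We call $\mu$ a \emph{Lagrange multiplier} if it is a finite measure on $[0,T]$ and \eqref{proj} holds a.e.\ in $\Q$. We call $\varphi_*$ \emph{stationary} if \eqref{proj} holds a.e.\ in $(\tau,T)\times\Omega$ for such a measure on $(\tau,T]$ that is finite on $[s,T]$ for every $s>\tau$.
\end{definition}

Relation \eqref{proj} is the pointwise form of the variational inequality
\[
\int_\Q(\lambda\varphi_*^{p-1}-\alpha_0u_*\tilde u_*)(\varphi-\varphi_*)\ge0\qquad\text{for all }\varphi\in\U .
\]
So a Lagrange multiplier is a multiplier in the sense of \cite{LBH}, and a control that has one is stationary. Stationarity leaves no part of the horizon undescribed, since $\varphi_*=b$ on $\Q_\tau$.

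\begin{theorem}[Necessary conditions]\label{nec}
Let $\varphi_*$ be a local solution of $\PP$.
\begin{enumerate}
\item[(i)] The control $\varphi_*$ is stationary.
\item[(ii)] If (A) or (B) holds, $\varphi_*$ has a Lagrange multiplier. Under (B) it has one with $\mu([0,T])\le\Lambda$.
\item[(iii)] Suppose that $u_0\in H^1(\Omega)$, $a<b$ a.e.\ and $\inf b>0$. Then $\varphi_*$ has a Lagrange multiplier if and only if (A) or (B) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a quadratic penalty, localised by a proximal term as in Barbu \cite{B}. A large penalty multiplier forces the maximal dose at earlier times, and the maximal dose cannot violate the constraint. This is what replaces the qualification.

\emph{Step 1: penalised problems.} Let $\varphi_*$ be optimal in a closed ball centred at $\varphi_*$. By Proposition \ref{pstate}(iii), the functional
\[
J_n(\varphi)=J(\varphi)+\frac n2\int_0^T(\G(\varphi)^+)^2\dd t+\frac\lambda p\int_\Q|\varphi-\varphi_*|^p
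\]
has a minimiser $\varphi_n$ on the intersection of $\U$ with this ball. Since $J_n(\varphi_n)\le J(\varphi_*)$, every weak cluster point of $(\varphi_n)$ is feasible, and so $\liminf J(\varphi_n)\ge J(\varphi_*)$. The same inequality then gives $\varphi_n\to\varphi_*$ in $L^p(\Q)$. We discard the finitely many $n$ for which the ball constraint is active.

Let $u_n=\F(\varphi_n)$ and $\mathrm d\mu_n=n\,\G(\varphi_n)^+\mathrm dt$, and let $\tilde u_n$ be the adjoint state of $(\varphi_n,\mu_n)$. Put $e_n=|\varphi_n-\varphi_*|^{p-1}\operatorname{sign}(\varphi_n-\varphi_*)$. Proposition \ref{pder}(i) and \eqref{fub} give
\begin{equation}\label{vin}
\int_\Q\big(\lambda\varphi_n^{p-1}+\lambda e_n-\alpha_0u_n\tilde u_n\big)(\varphi-\varphi_n)\ge0\qquad\text{for all }\varphi\in\U .
\end{equation}
We have $|e_n|\le b^{p-1}$ and $u_n\ge u_b$. Hence $\varphi_n=b$ a.e.\ outside the set
\[
Z_n=\{\alpha_0u_b\tilde u_n\le2\lambda b^{p-1}\}.
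\]
Suppose that $\mu_n([s,T])>N\ge0$. Choose $t_n\in\{t>s:\G(\varphi_n)(t)>0\}$ close to the infimum of this set. Since $\mu_n$ has no atoms, and by \eqref{gap},
\begin{equation}\label{key}
N_n:=\mu_n((t_n,T])>N,\qquad \delta(t_n)<C\int_{\Q_{t_n}}b\,u_b\,\mathbf 1_{Z_n}.
\end{equation}

\emph{Step 2: $\mu_n([s,T])$ is bounded for each $s>\tau$.} Otherwise \eqref{key} holds along a subsequence with $t_n>s$ and $N_n\to\infty$. Let $c_s>0$ be the infimum of $u_b$ on $[s,T]\times\Omega$. By \eqref{adj} and Proposition \ref{plin}(i), $\tilde u_n\ge2\kappa c_sN_n$ on $\Q_{t_n}$. Since $u_b>0$ a.e., dominated convergence shows that the integral in \eqref{key} tends to zero. This contradicts $\min_{[s,T]}\delta>0$.

\emph{Step 3: under (A), $\mu_n([0,T])$ is bounded.} Here $\tau=0$. If the claim fails, \eqref{key} holds along a subsequence with $t_n>0$ and $N_n\to\infty$. By Step 2, $t_n\to0$ and $\mu_n([s,T])/N_n\to0$ for every $s>0$. For $s<t_n$ we have $\tilde u_n(s)\ge2N_ny_n(s)$, where
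\[
y_n(s)=\frac1{N_n}\int_{(t_n,T]}S_{\varphi_n}(t,s)^*u_b(t)\dd\mu_n(t).
\]
This average concentrates near $t=0$, so Proposition \ref{plin}(ii) gives $\sup_{s<t_n}\|y_n(s)-u_0\|\to0$. Along a further subsequence, $y_n(t_n\sigma,x)$ and $u_b(t_n\sigma,x)$ both tend to $u_0(x)$ for a.e.\ $(\sigma,x)\in(0,1)\times\Omega$. Dividing \eqref{key} by $t_n$ yields
\[
c<C\int_0^1\!\!\int_\Omega\big(b\,u_b\,\mathbf 1_{Z_n}\big)(t_n\sigma,x)\dd x\dd\sigma .
\]
Where $u_0(x)=0$, the factor $u_b$ tends to zero. Where $u_0(x)>0$, the indicator vanishes for large $n$. The integrand is at most $Mb$, so the integral tends to zero, a contradiction.

\emph{Step 4: under (B), $\mu_n([0,T])\le\Lambda$.} All states are at least $\kappa\inf u_0$. By \eqref{Lambda} and \eqref{adj}, every adjoint state therefore satisfies
\begin{equation}\label{low}
\alpha_0u_b(s)\tilde u(s)\ge\frac{\lambda\bar b^{\,p-1}}\Lambda\big(T-s+2\mu((s,T])\big).
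\end{equation}
If $\mu_n([0,T])>\Lambda$, use \eqref{key} with $N=\Lambda$. By \eqref{low}, $Z_n\cap\Q_{t_n}$ is a null set. Then $\delta(t_n)<0$, which is false.

\emph{Step 5: proof of (i) and (ii).} By Step 2 and a diagonal argument, a subsequence of $(\mu_n)$ converges to a Radon measure $\mu\ge0$ on $(\tau,T]$, when tested with continuous functions of compact support in $(\tau,T]$. Since $\G(\varphi_n)\to\G(\varphi_*)$ uniformly, $\mu$ vanishes on $\{\G(\varphi_*)<0\}$.

Fix $s>\tau$ and $\varphi\in\U$. Put $\phi_n=(\varphi-\varphi_n)\mathbf 1_{(s,T)}$ and $\phi=(\varphi-\varphi_*)\mathbf 1_{(s,T)}$. By \eqref{vin} and \eqref{fub},
\[
\lambda\int_\Q(\varphi_n^{p-1}+e_n)\phi_n+\int\G'(\varphi_n)\phi_n\;\big(\tfrac12\mathrm dt+\mathrm d\mu_n\big)\ge0 .
\]
The functions $\G'(\varphi_n)\phi_n$ vanish on $[0,s]$ and converge uniformly to $\G'(\varphi_*)\phi$. Also $\varphi_n^{p-1}+e_n\to\varphi_*^{p-1}$ in $L^{p/(p-1)}(\Q)$. In the limit,
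\[
\int_s^T\!\!\int_\Omega(\lambda\varphi_*^{p-1}-\alpha_0u_*\tilde u_*)(\varphi-\varphi_*)\ge0 .
\]
This gives \eqref{proj} on $(s,T)\times\Omega$ and proves (i). Under (A) or (B), Steps 3 and 4 allow us to take a weak-star limit in $C([0,T])'$. The same argument with $s=0$ proves (ii).

\emph{Step 6: proof of (iii).} Suppose that a Lagrange multiplier exists and that (B) fails. We prove (A). Since $\tilde u_*$ is bounded, \eqref{proj} gives $\varphi_*\le\max\{a,C_1u_*^{1/(p-1)}\}$ for some $C_1$. Insert this in the identity in \eqref{gap} and substitute $s=t\sigma$. As $t\to0$, the functions $u_*(t\sigma)$, $u_b(t\sigma)$ and $\frac12S(t,t\sigma)^*[u_*(t)+u_b(t)]$ tend to $u_0$ in $L^2((0,1)\times\Omega)$. Fatou's lemma gives
\begin{equation}\label{fatou}
\liminf_{t\downarrow0}\frac{\G(\varphi_*)(t)+\delta(t)}t\ge2\alpha_0\int_\Omega\Big(b-\max\{a,C_1u_0^{1/(p-1)}\}\Big)^+u_0^2 .
\end{equation}
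As $a<b$, the right-hand side is positive once $\{0<C_1u_0^{1/(p-1)}<b\}$ has positive measure. We check this in the two ways in which (B) can fail.

If $\inf u_0>0$, then $b$ is unbounded while $u_0$ is bounded, and the claim follows. If $\inf u_0=0$, then $\{0<u_0<\eps\}$ has positive measure for every $\eps>0$. Indeed, otherwise $\min(u_0,\eps)\in H^1(\Omega)$ would have zero gradient. It would then be constant, hence zero, contrary to $u_0\ne0$. The claim now follows from $\inf b>0$.

Thus $\G(\varphi_*)(t)+\delta(t)\ge c_1t$ for small $t$, with $c_1>0$. This function vanishes on $[0,\tau]$, so $\tau=0$ and $\delta>0$ on $(0,T]$. Since $\G(\varphi_*)\le0$, we also have $\delta(t)\ge c_1t$ for small $t$. This proves (A).
\end{proof}

\begin{rmk}[Comparison with \cite{LBH}]\label{rob}
Robinson's qualification at a feasible $\varphi_*$ requires some $\varphi\in\U$ with
\begin{equation}\label{cq}
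\G(\varphi_*)+\G'(\varphi_*)(\varphi-\varphi_*)<0\quad\text{on }[0,T].
\end{equation}
This is equivalent to $\min\delta>0$. Indeed, \eqref{cq} and Proposition \ref{pder}(i) give $\G(\varphi_*+\theta(\varphi-\varphi_*))<0$ for small $\theta>0$, and hence $\G(b)<0$. Conversely, take $\varphi=b$ and a time $t$ with $\delta(t)>0$. Both terms in \eqref{cq} are nonpositive. The first is negative if $\varphi_*=b$ on $\Q_t$, and the second is negative otherwise.

So \eqref{cq} implies (A), and Theorem \ref{nec}(ii) contains \cite[Theorem 3.3]{LBH}. The one exception is the assertion $\mu\neq0$ made there, which fails when the constraint is never active. The endpoints matter in \eqref{cq}. If $u_0\in H^1(\Omega)$, $\inf u_0=0$, $a=0$, $b=1$ and $\delta(t)=t^2$, the inequality holds on $(0,T]$, yet no local solution has a Lagrange multiplier.
\end{rmk}

\subsection{Sufficiency and Uniqueness}

In this subsection $\bar b<\infty$. We consider three conditions:
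\begin{enumerate}
\item[\textbf{(S1)}] $r\alpha_0\bar b\,T\le p-1$;
\item[\textbf{(S2)}] $\inf u_0>0$ and $r\alpha_0\bar b\,\Lambda\le p-1$;
\item[\textbf{(S3)}] $\eps/L\le u_0\le\eps$ for some $L\ge1$ and $0<\eps\le\eps_0(L)$.
\end{enumerate}
By \eqref{Lambda}, (S2) is a smallness condition on $\lambda$. The number $\eps_0(L)\in(0,1]$ is fixed in the next proof. It depends on $L$, $\Omega$, $T$, $p$, $b$ and the coefficients and exponents of \eqref{state}, but not on $u_0$, $\lambda$ or $\zeta$.

The next lemma shows that $\G$ lies above its tangents after an exponential change of the control. Its proof uses a power of the state whose exponent moves with time. This device comes from Gross's proof of hypercontractivity \cite{G}, and our exponents are negative, as in Borell's reverse inequality \cite{Bo}. For (S3) we use the classical logarithmic transformation.

\begin{lemma}\label{tan}
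Let $\varphi_*,\varphi\in\U$ have states $u_*,u$, and put
\[
\beta=\frac{p-1}{\bar b},\qquad\phi=\varphi-\varphi_*,\qquad\omega=\frac{e^{\beta\phi}-1}\beta .
\]
Suppose either that $\varphi=\varphi_*$ on $\Q_{t_0}$ for some $t_0\in[0,T)$ with $r\alpha_0\bar b\,(T-t_0)\le p-1$, or that (S3) holds. Then, for all $t\in[0,T]$,
\begin{equation}\label{tangent}
\G(\varphi)(t)-\G(\varphi_*)(t)\ge[\G'(\varphi_*)\omega](t)+\|u(t)-u_*(t)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and write $q(s)=q_{\varphi_*}(t;s)$. By \eqref{der}, we have to show that
\begin{equation}\label{goal}
(u_*(t),u(t)-u_*(t))\ge-\alpha_0\int_{\Q_t}qu_*\omega .
\end{equation}
We may assume $\inf u_0>0$. This is part of (S3). In the other case, replace $u_0$ by $u_0+1/n$ and pass to the limit by Propositions \ref{pstate}(iii) and \ref{pder}(ii), noting that $|\omega|\le e^{p-1}b$. Then $u$, $u_*$ and $y=u/u_*$ lie between positive constants.

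\emph{Step 1: a differential inequality.} Let $\Phi(s,y)$ be smooth and concave in $y>0$, with $\Phi(s,1)=0$ and $\Phi_y(s,1)=1$. The quantity $qu_*\Phi(s,u/u_*)$ is a smooth function of $s$ and $(q,u,u_*)$, and this triple takes values in a compact box. The chain rule, justified by mollification in time, gives
\[
\frac{\mathrm d}{\mathrm ds}\int_\Omega qu_*\Phi=\int_\Omega qu_*\Phi_s+\langle\partial_sq,u_*\Phi\rangle+\langle\partial_su,q\Phi_y\rangle+\langle\partial_su_*,q(\Phi-y\Phi_y)\rangle .
\]
We insert the weak forms of the two state equations, and
\[
\langle\partial_sq,\chi\rangle=\int_\Omega\big(D\nabla q\cdot\nabla\chi+k_{\varphi_*}q\chi\big)+\int_\Gamma g_{\varphi_*}q\chi .
\]
Since $\nabla(u_*\Phi)=\Phi_y\nabla u+(\Phi-y\Phi_y)\nabla u_*$, the terms containing $\nabla q$ cancel. Since $\nabla u-y\nabla u_*=u_*\nabla y$, the other gradient terms add up to $-\int_\Omega Dqu_*\Phi_{yy}|\nabla y|^2\ge0$. The terms containing $K_2$ cancel as well. We obtain
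\begin{equation}\label{ineq}
\frac{\mathrm d}{\mathrm ds}\int_\Omega qu_*\Phi\ge\int_\Omega qu_*\big(\Phi_s-\alpha_0\phi\,y\Phi_y\big)+\int_\Omega qK_1u_*^{\rho_1}R_1+\int_\Gamma qK_3u_*^{\rho_2}R_2,
\end{equation}
where $R_i=r_i\Phi-y\Phi_y\,(y^{r_i}-1)$. At $s=t$ we have $q=u_*$, and $\Phi\le y-1$ by concavity. So the value of $\int_\Omega qu_*\Phi$ at $s=t$ is at most the left-hand side of \eqref{goal}.

\emph{Step 2: the first case.} For $t\le t_0$ both sides of \eqref{goal} vanish. For $t_0<s\le t$, take
\[
\gamma=\gamma(s)=\frac\beta{\alpha_0(s-t_0)},\qquad\Phi=\frac{1-y^{-\gamma}}\gamma .
\]
The hypothesis on $T-t_0$ gives $\gamma\ge r$. The expression $(y^\gamma-1)/\gamma=\int_1^y\xi^{\gamma-1}\dd\xi$ is nondecreasing in $\gamma$ for every $y>0$. Therefore
\[
R_i=r_i\,y^{-\gamma}\Big(\frac{y^\gamma-1}\gamma-\frac{y^{r_i}-1}{r_i}\Big)\ge0 .
\]
With $Y=y^{-\gamma}$ we have $y\Phi_y=Y$ and $\Phi_s=\frac{\alpha_0}\beta(1-Y+Y\log Y)$. Young's inequality $\sigma Y\le e^\sigma+Y\log Y-Y$, with $\sigma=\beta\phi$, gives
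\[
\Phi_s-\alpha_0\phi\,y\Phi_y\ge\frac{\alpha_0}\beta\big(1-e^{\beta\phi}\big)=-\alpha_0\omega .
\]
Finally, Proposition \ref{pstate}(ii) gives $|\log Y|\le\beta\bar b=p-1$, so $\Phi\to0$ uniformly as $s\downarrow t_0$. Integrating \eqref{ineq} over $(s,t)$ and letting $s\downarrow t_0$ proves \eqref{goal}.

\emph{Step 3: the case (S3).} Take $\Phi=\log y$, which vanishes at $s=0$. Since $\eps\le1$, we may fix $M=2E$, and the constants below are then independent of $\eps$ and $u_0$. The functions $u$, $u_*$ and $q$ lie between $\eps/C$ and $C\eps$. Hence $R_i=r_i\log y-(y^{r_i}-1)\ge-C(y-1)^2$. The energy estimate for $u-u_*$ and the trace theorem give
\[
\|y-1\|_{L^2(\Q_t)}+\|y-1\|_{L^2(\Sigma_t)}\le\frac C\eps\|u-u_*\|_{L^2(0,t;V)}\le C\|\phi\|_{L^2(\Q_t)} .
\]
Taylor's formula gives $\omega-\phi\ge\frac\beta2e^{1-p}\phi^2$. Integrating \eqref{ineq} over $(0,t)$, we find
\[
(u_*(t),u(t)-u_*(t))+\alpha_0\int_{\Q_t}qu_*\omega\ge\eps^2\Big(\frac1C-C\eps^{\min(r_1,r_2)}\Big)\|\phi\|^2_{L^2(\Q_t)} .
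\]
We choose $\eps_0(L)$ so that the bracket is nonnegative for $\eps\le\eps_0(L)$.
\end{proof}

\begin{theorem}[Sufficient conditions]\label{suf}
Let $\delta\ge0$ and $\bar b<\infty$, and assume (S1), (S2) or (S3). Then there is exactly one stationary control $\varphi_*$. It is the only local solution of $\PP$, and it is global. Under (S1) or (S3), every feasible $\varphi$ satisfies
\begin{equation}\label{growth}
J(\varphi)\ge J(\varphi_*)+\tfrac12\|\F(\varphi)-\F(\varphi_*)\|^2_{L^2(\Q)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\varphi_*$ be stationary, with measure $\mu$, and let $\varphi$ be a feasible control for which \eqref{tangent} holds. We first prove \eqref{growth} for this pair.

As a function of $\xi=e^{\beta\varphi}$, the quantity $\varphi^p/p$ has derivative $\varphi^{p-1}e^{-\beta\varphi}/\beta$. This is nondecreasing for $0\le\varphi\le(p-1)/\beta=\bar b$. So $\varphi^p/p$ is convex in $\xi$ on that range, and
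\begin{equation}\label{cost}
\tfrac1p(\varphi^p-\varphi_*^p)\ge\varphi_*^{p-1}\omega .
\end{equation}
By Proposition \ref{pex}, $\omega=0$ on $\Q_\tau$. Where $\omega>0$ we have $\varphi_*<b$, and where $\omega<0$ we have $\varphi_*>a$. Hence \eqref{proj} gives
\begin{equation}\label{sign}
\alpha_0u_*\tilde u_*\,\omega\le\lambda\varphi_*^{p-1}\omega\qquad\text{a.e.\ in }(\tau,T)\times\Omega .
\end{equation}

The measure $\mu$ may be infinite, so we check integrability. Write $\omega=\omega^+-\omega^-$, and put $I_\pm=-\G'(\varphi_*)\omega^\pm\ge0$ and $\mathrm d\nu=\frac12\mathrm dt+\mathrm d\mu$. By \eqref{fub} and \eqref{sign}, $\int I_+\dd\nu<\infty$. For $\mu$-a.e.\ $t$ we have $\G(\varphi_*)(t)=0\ge\G(\varphi)(t)$, so $I_-(t)\le I_+(t)$ by \eqref{tangent}. Thus $I_-$ is $\nu$-integrable too, and $\int(I_--I_+)\dd\mu\le0$. Using \eqref{tangent}, \eqref{fub}, \eqref{sign} and \eqref{cost} in turn, we obtain
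\begin{align*}
\frac12\int_\Q\big(u^2-u_*^2-(u-u_*)^2\big)&\ge\int(I_--I_+)\dd\nu=-\alpha_0\int_\tau^T\!\!\int_\Omega u_*\tilde u_*\omega\\
&\ge-\lambda\int_\Q\varphi_*^{p-1}\omega\ge-\frac\lambda p\int_\Q(\varphi^p-\varphi_*^p).
\end{align*}
This is \eqref{growth}.

Under (S1) or (S3), Lemma \ref{tan} applies to every $\varphi$. Under (S2), put $t_0=(T-\Lambda)^+$. By \eqref{low}, \eqref{proj} and Proposition \ref{pex}, every stationary control equals $b$ on $\Q_{t_0}$. So the lemma applies whenever $\varphi$ is stationary.

A global solution exists by Proposition \ref{pex}, and it is stationary by Theorem \ref{nec}(i). Take it as $\varphi$. In all three cases \eqref{growth} forces $u=u_*$. The state equations then give $(\varphi-\varphi_*)u_*=0$, so $\varphi_*=\varphi$. Thus there is only one stationary control, and by Theorem \ref{nec}(i) there is no other local solution.
\end{proof}

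\begin{rmk}
The function $\omega$ is affine in $\xi=e^{\beta\varphi}$. Under (S1) or (S3), inequalities \eqref{tangent} and \eqref{cost} hold for every base point $\varphi_*\in\U$. Hence $J$ and each $\G(\cdot)(t)$ are convex in $\xi$, and $\PP$ is a convex programme on the box $e^{\beta a}\le\xi\le e^{\beta b}$.
\end{rmk}

\section{Application and Sharpness}\label{s4}
\subsection{Penalisation Approach}

The quadratic penalty of \cite[Section 4.1]{LBH} recovers $\PP$ as its weight tends to infinity. Under (B), a maximum-norm penalty is exact with a fixed weight. The proof corrects the control on an initial interval, as in neighbouring feasible trajectory estimates \cite{RV}, but needs no inward pointing condition.

\begin{proposition}\label{exact}
Assume (B) and $\delta\ge0$, and let $\mathcal V(\zeta)$ be the value of $\PP$. Then
\begin{equation}\label{pen}
\mathcal V(\zeta)\le J(\varphi)+\frac\Lambda2\max_{[0,T]}\G(\varphi)^+\qquad\text{for all }\varphi\in\U .
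\end{equation}
For any weight $\Lambda'>\Lambda/2$, the minimisers of $J+\Lambda'\max\G^+$ on $\U$ are the global solutions of $\PP$. Moreover $|\mathcal V(\zeta_1)-\mathcal V(\zeta_2)|\le\frac\Lambda2\|\zeta_1-\zeta_2\|_\infty$ whenever both problems are feasible.
\end{proposition}
\begin{proof}
Let $h=\max\G(\varphi)^+$ and $d(s)=\lambda\bar b^{\,p-1}\int_{\Q_s}(b-\varphi)$. Let $s$ be the largest time in $[0,T]$ with $d(s)\le\Lambda h/2$. Define $\hat\varphi=b$ on $\Q_s$ and $\hat\varphi=\varphi$ elsewhere. Since $\F(\hat\varphi)\le\F(\varphi)$, we have $J(\hat\varphi)\le J(\varphi)+d(s)$.

For $t\le s$, $\G(\hat\varphi)(t)=-\delta(t)\le0$. If $s<t\le T$, then $d(s)=\Lambda h/2$, and \eqref{diff} gives
\[
\G(\varphi)(t)-\G(\hat\varphi)(t)\ge2\alpha_0\kappa^3(\inf u_0)^2\int_{\Q_s}(b-\varphi)=\frac{2d(s)}\Lambda=h .
\]
So $\hat\varphi$ is feasible, and \eqref{pen} follows. For the weight $\Lambda'$, \eqref{pen} shows that every infeasible control has penalised cost above $\mathcal V(\zeta)$. The last claim follows by applying \eqref{pen} for one bound to a solution for the other.
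\end{proof}

\subsection{Sharpness of the Dose Threshold}

When $\rho_1\ge\rho_2$, the hypothesis of the next theorem is exactly the negation of (S1).

\begin{theorem}\label{sharp}
Fix $\Omega,T,\alpha_0,\lambda,p,\rho_1,\rho_2$. Let $a=0$ and let $b=\bar b$ be a constant with $r_1\alpha_0\bar b\,T>p-1$. There are bounded $D,K_1,K_2,K_3,u_0$ with positive infima, and a continuous $\zeta$ with $\min\delta>0$, for which some feasible control has a Lagrange multiplier but is not a global solution.
\end{theorem}

\begin{proof}
We construct an almost spatially uniform stationary control, and a nonuniform dose that is better.

\emph{Step 1: the nonuniform dose.} Choose $b_0\in(0,\bar b)$ and $t_1\in(0,T)$ with $r_1\alpha_0b_0t_1>p-1$. For $\eta>0$ and $\theta\in(0,1)$, set
\[
X(\eta)=\exp\big(r_1\alpha_0t_1(\eta^{1/p}-b_0)\big),\qquad H(\eta)=\big(1+\theta(X(\eta)-1)\big)^{-2/r_1}.
\]
At $\eta_0=b_0^p$ we have $X=H=1$, and $X''(\eta_0)$ has the sign of $r_1\alpha_0t_1b_0-(p-1)$, which is positive. Since $H''(\eta_0)=-\frac2{r_1}\theta X''(\eta_0)+O(\theta^2)$, we can fix $\theta$ so that $H$ is strictly concave near $\eta_0$.

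Take a smooth nonconstant function on $\overline\Omega$, close to $\eta_0$ and with mean $\eta_0$, and subtract a small positive constant. By Jensen's inequality we obtain a smooth $\eta:\overline\Omega\to(0,\bar b^{\,p})$ with
\begin{equation}\label{jensen}
\int_\Omega\eta<\eta_0|\Omega|,\qquad\int_\Omega H(\eta)<|\Omega| .
\end{equation}
Choose $0\le\ell\in C_c^\infty(t_1,T)$ with $\exp(-r_1\int\ell)=\theta$, and put $A=\lambda b_0^{p-1}/(\alpha_0\theta)$.

\emph{Step 2: the data.} For $\eps\in(0,1)$, let $v_\eps$ and $\pi_\eps$ solve
\begin{align*}
&\partial_tv_\eps=\eps\Delta v_\eps,&&-\partial_{\mathbf n}v_\eps=v_\eps^{\rho_2},&&v_\eps(0)=1,\\
&-\partial_t\pi_\eps-\eps\Delta\pi_\eps+r_1(\ell+\eps)v_\eps^{r_1}\pi_\eps=\eps^2v_\eps,&&-\partial_{\mathbf n}\pi_\eps=\rho_2v_\eps^{r_2}\pi_\eps,&&\pi_\eps(T)=Av_\eps(T).
\end{align*}
Then $0<\inf v_\eps\le v_\eps\le1$ and $0\le\pi_\eps\le A+T$. Define $\varphi_\eps=\min\{\bar b,(\alpha_0v_\eps\pi_\eps/\lambda)^{1/(p-1)}\}$ and
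\begin{gather*}
u_0=D=\eps,\qquad K_1=\eps^{-r_1}(\ell+\eps),\qquad K_2=(\ell+\eps)v_\eps^{r_1}+\alpha_0\varphi_\eps,\qquad K_3=\eps^{2-\rho_2},\\
\zeta(t)=\eps^2\big(\|v_\eps(t)\|^2+N(T-t)\big),
\end{gather*}
where $N>0$ is chosen in Step 4. Substitution shows that $\F(\varphi_\eps)=\eps v_\eps$. So $\varphi_\eps$ is feasible and the constraint is active at $T$. Let $\mu$ be the atom of mass $A/(2\eps^2)$ at $T$. Since $k_{\varphi_\eps}=r_1(\ell+\eps)v_\eps^{r_1}$ and $g_{\varphi_\eps}=\eps\rho_2v_\eps^{r_2}$, the adjoint state is $\pi_\eps/\eps$. Thus \eqref{proj} holds, and $\mu$ is a Lagrange multiplier for $\varphi_\eps$.

\emph{Step 3: the limit $\eps\to0$.} Put
\[
\pi_0(t)=A\exp\Big(-r_1\int_t^T\ell\Big),\qquad\varphi_0=\min\{\bar b,(\alpha_0\pi_0/\lambda)^{1/(p-1)}\}.
\]
Then $\varphi_0=b_0$ on $(0,t_1)$. Let $\hat\varphi=\eta^{1/p}$ on $\Q_{t_1}$ and $\hat\varphi=\varphi_0$ elsewhere, and write $\F(\hat\varphi)=\eps\hat v_\eps$. The functions $\hat v_\eps$ are uniformly bounded and satisfy
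\[
\partial_t\hat v_\eps-\eps\Delta\hat v_\eps=\hat v_\eps\big((\ell+\eps)(v_\eps^{r_1}-\hat v_\eps^{r_1})+\alpha_0(\varphi_\eps-\hat\varphi)\big),\qquad-\partial_{\mathbf n}\hat v_\eps=\hat v_\eps^{\rho_2}.
\]
For each $x$, let $\hat v$ solve $\partial_t\hat v=\hat v\big(\ell(1-\hat v^{r_1})+\alpha_0(\varphi_0-\hat\varphi)\big)$ with $\hat v(0)=1$.

We claim that $v_\eps\to1$, $\pi_\eps\to\pi_0$ and $\hat v_\eps\to\hat v$ in $C([0,T];L^2(\Omega))$. We prove these in order, reversing time for $\pi_\eps$. The first two imply $\varphi_\eps\to\varphi_0$ in $L^j(\Q)$ for every $j<\infty$. In each case, call the function $z_\eps$ and its proposed limit $z$, which has a bounded gradient. Subtract the equations and test with $z_\eps-z$. The boundary term is $O(\eps)$, and
\[
-\eps\int_\Omega\nabla z_\eps\cdot\nabla(z_\eps-z)\le\frac\eps4\|\nabla z\|^2 .
\]
The reaction terms are uniformly Lipschitz on the relevant range. Their coefficients and the initial values converge in $L^2$, by the cases already treated. Gronwall's lemma proves the claim.

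\emph{Step 4: comparison.} The function $w=\hat v^{-r_1}$ satisfies $\partial_tw=-r_1\ell(w-1)+r_1\alpha_0(\hat\varphi-\varphi_0)w$. Hence $w(t_1)=X(\eta)$ and $w(T)=1+\theta(X(\eta)-1)$, that is, $\hat v(T)^2=H(\eta)$. By \eqref{jensen} and continuity, we can choose $N$ so that
\[
\|\hat v(t)\|^2-|\Omega|-N(T-t)<0\quad\text{on }[0,T].
\]
The left-hand side is the uniform limit of $\eps^{-2}\G(\hat\varphi)$. For small $\eps$ we therefore have $\G(\hat\varphi)<0$, so $\hat\varphi$ is feasible and $\min\delta>0$. The state terms of $J$ are $O(\eps^2)$, and hence
\[
J(\hat\varphi)-J(\varphi_\eps)\longrightarrow\frac{\lambda t_1}p\int_\Omega(\eta-\eta_0)<0 .
\]
So $\varphi_\eps$ is not a global solution when $\eps$ is small.
\end{proof}

\section{Conclusion and Perspectives}\label{s5}

Under (H1)--(H2), stationarity is necessary for local optimality with no qualification. For bounded doses it characterises the unique global solution under (S1), (S2) or (S3).

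The lung simulations of \cite{LBH} use a bounded $b$ and an initial density with a positive infimum. Condition (B) thus holds, and the optimality system has a finite multiplier for every feasible bound $\zeta$. Their exponents $\rho_1=p=3$ and $\rho_2=2$ turn (S1) into $\alpha_0\bar b\,T\le1$. Their doses are far larger, so we make no claim that those computed schedules are globally optimal. By Theorem \ref{sharp}, a sufficiency result at such doses has to use further information on the data, as (S2) and (S3) do. It would be useful to have realistic values for the constants $\kappa$ and $\eps_0$ in these two conditions. We have not determined whether (S1) is sharp when $\rho_2>\rho_1$.

\appendix
\section{Proofs of the Results of Section \ref{s2}}\label{app}
\subsection{Proof of Proposition \ref{plin}}

Since $p>\max(1,m/2)$, the space $V$ embeds in $L^{2p/(p-1)}(\Omega)$. Hence
\begin{equation}\label{mult}
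\|hz\|_{V'}\le C\|h\|_{L^p(\Omega)}\|z\|_V .
\end{equation}
The bilinear forms of \eqref{lin} are therefore uniformly bounded on $V$. They are uniformly coercive after adding a multiple of $(\cdot,\cdot)$. Lions' theorem \cite[Chapter III]{S} gives well-posedness and the estimate, and integration by parts in time gives \eqref{dual}. The backward problem has the same form after time reversal, so it suffices to prove (i) and (ii) for $S$.

\emph{(i) and (iii).} Testing with positive parts gives the comparison principle. The function $e^{\|K_2\|_\infty(t-s)}$ is a supersolution, which gives the upper bound. By comparison, it is enough to prove the lower bounds for $k=C_0+\alpha_0b$ and $g=C_0$.

We use the Harnack inequality of Aronson and Serrin \cite{AS}. It concerns nonnegative weak solutions of
\[
\partial_tz=\dv(\mathsf A\nabla z+\mathsf Bz)+\mathsf B'\cdot\nabla z+\mathsf cz,
\]
where $\mathsf A$ is bounded and uniformly elliptic, $\mathsf B,\mathsf B'$ are bounded, and $\mathsf c\in L^\infty_tL^p_x$ with $p>\max(1,m/2)$. It bounds the supremum of $z$ on an interior cylinder by a constant times its infimum on a strictly later one. The constant depends only on these bounds and on the geometry.

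To reach the boundary, extend $\mathbf n$ smoothly to $\overline\Omega$. When $g$ does not depend on $x$, we have $\int_\Gamma gz\chi=\int_\Omega g\dv(z\chi\mathbf n)$. The weak form of \eqref{lin} is then of the above type, with no boundary integral. Flatten $\Gamma$ locally by a volume-preserving map $(x',x_m)\mapsto(x',x_m-\psi(x'))$, and reflect $z$ evenly. This gives an interior equation of the same type. We also extend the coefficients beyond $T$. As $\overline\Omega$ is compact and connected, a finite chain of cylinders yields
\[
\sup_\Omega z(t_1)\le C\inf_{[t_2,T]\times\Omega}z
\]
whenever $t_1<t_2\le T$ and $t_1$ is later than the initial time.

For (iii), take $t_2=s$ and $t_1$ so small that $z(t_1)\ne0$. For (i), extend $z=S(\cdot,s)1$ by $z=1$ on $(-3,s)$, with $D=1$ and $k=g=0$ there. Taking $t_1=-2$ and $t_2=-1$ gives a lower bound $\kappa$ independent of $s$.

\emph{(ii).} For $\chi\in V$, the function $S(\cdot,s)\chi-\chi$ solves \eqref{lin} with zero initial value and $\|f(t)\|_{V'}\le C\|\chi\|_V$. Hence $\|S(t,s)\chi-\chi\|\le C\sqrt{t-s}\,\|\chi\|_V$. The claim follows from the density of $V$ and the uniform bound on $S(t,s)$.

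\emph{(iv).} The difference $z_n-z$ solves the problem for $(k_n,g_n)$ with right-hand side
\[
\chi\mapsto\int_\Omega\big(f_n-f-(k_n-k)z\big)\chi-\int_\Gamma(g_n-g)z\chi .
\]
This tends to zero in $L^2(0,T;V')$, by \eqref{mult}, the trace theorem and dominated convergence. \qed

\subsection{Proof of Proposition \ref{pstate}}

Replace $u^{\rho_i}$ by $h_i(u)=\min(u^+,M)^{\rho_i}$, which is bounded, Lipschitz and nondecreasing. After the substitution $u=e^{Ct}v$, the truncated problem is governed by a bounded, continuous, monotone and coercive operator. It therefore has a solution in $\W$ \cite[Chapter III]{S}. This solution solves \eqref{lin} with $f=0$ and the admissible pair
\[
k=K_1h_1(u)/u-K_2+\alpha_0\varphi,\qquad g=K_3h_2(u)/u,
\]
where the quotients are zero at $u=0$. Proposition \ref{plin}(i) and (iii) give the stated bounds, so the truncation is inactive.

If $U$ is a bounded nonnegative supersolution of \eqref{state} with $U\ge u$ at the initial time, testing with $(u-U)^+$ and applying Gronwall's lemma shows that $U\ge u$. In particular the solution is unique.

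\emph{(i).} Subtract the two equations. The comparison principle gives the monotonicity, and \eqref{dual} with $\chi=u_1(t)+u_2(t)$ gives \eqref{diff}.

\emph{(ii).} We have $u_1(t_0)=u_2(t_0)$. Since $\rho_i>1$ and $|\varphi_1-\varphi_2|\le\bar b$, the function $e^{\alpha_0\bar b(t-t_0)}u_2$ is a supersolution for the control $\varphi_1$ on $(t_0,T)$. So it dominates $u_1$, and the roles of the two states can be exchanged.

\emph{(iii).} The states $u_n$ are bounded in $\W\cap L^\infty(\Q)$. By the Aubin--Lions lemma and the inequality $\|z\|^2_{L^2(\Gamma)}\le C\|z\|\,\|z\|_V$, a subsequence converges weakly in $L^2(0,T;V)\cap H^1(0,T;V')$, and strongly in $L^j(\Q)$ and $L^j(\Sigma)$ for all $j<\infty$. We can pass to the limit in every term of \eqref{state}, including $\varphi_nu_n$, and uniqueness identifies the limit.

If $\varphi_n\to\varphi$ strongly, then $\varphi_n\to\varphi$ in $L^2(0,T;L^p(\Omega))$, because $|\varphi_n-\varphi|\le b$. The energy estimate for the equation in (i), with initial value $0$ or $1/n$, gives convergence in $\W$. \qed

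\end{document}
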